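# The size of optimal policies in regular decision processes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Regular decision processes; Temporal logic on finite traces; Succinctness; Circuit complexity

**Abstract.** A factored Regular Decision Process (RDP) is specified by temporal formulas, and its optimal policy can also be written as temporal formulas. We ask how large these formulas must be. We show that an LTL$_f$ or LDL$_f$ specification of size $n$ has an optimal policy of size $2^{2^{O(n)}}$ in the same logic, which is an exponential less than the route through finite-state controllers gives. For almost every discount factor this bound is tight, with no complexity assumption. For a rational discount factor the question is equivalent to one about circuits: size $2^{O(n)}$ always suffices if and only if $\mathrm{EXP}\subseteq\mathrm{P/poly}$. For policies written as regular expressions, the worst-case size is triply exponential for every discount factor.

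## 1. Introduction

A designer who describes a domain by a few temporal rules would like to get the solution back in the same form: deliver coffee if a request is pending; slow down if it has frozen since the last rain. Such rules can be read, checked, and combined with other specifications.

Brafman and De Giacomo [1] introduced factored RDPs, in which both dynamics and rewards are given by rules of this kind. They show that an optimal finite-state controller exists and determine the complexity of computing it. They also observe that an optimal policy can be given as a list of pairs, each consisting of an LDL$_f$ formula and an action. They do not ask how large this list must be, and we know of no later work that does.

Bounds on controllers do not settle the question. The controller has doubly exponentially many states, so converting it into regular expressions gives triply exponential formulas. To stay within LTL$_f$, one would use a translation from counter-free automata [2], which also adds at least one exponential. Lower bounds on controllers do not transfer either, because a formula can be doubly exponentially smaller than its automaton [3].

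The closest earlier results concern other models. Allender et al. [4] and Liberatore [5] show, under complexity assumptions, that policies for factored MDPs do not have polynomial-size circuits. Fearnley, Peled and Schewe [6] relate small implementations of temporal specifications to collapses of complexity classes.

For an LTL$_f$ or LDL$_f$ specification of size $n$, we prove the following.

1. There is an optimal policy in the logic of the specification, of size $2^{2^{O(n)}}$ (Theorem 3.4).
2. For one explicit family of RDPs, size $2^{2^{\Omega(n)}}$ is necessary for all discount factors outside a set of Hausdorff dimension zero (Theorem 4.2).
3. For every discount factor, the worst-case size of a policy written as regular expressions is $2^{2^{2^{\Theta(n)}}}$, and formulas need size $2^{\Omega(n)}$ (Theorems 3.4 and 4.4).
4. For every rational discount factor, the worst-case formula size is governed by the circuit complexity of EXP. For approximately optimal policies with long horizons, it is governed by that of PSPACE (Theorems 5.1 and 5.2).

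The second result uses the digits of the discount factor, which are not counted in $n$. The fourth explains why something of this kind is needed: the same bound for $\gamma=1/2$ would imply a major circuit lower bound.

Section 2 gives the background. Section 3 proves the upper bounds and Section 4 the unconditional lower bounds. Section 5 relates policy size to circuit complexity.

## 2. Background

### 2.1. Temporal logics on finite traces

We use LTL$_f$ and LDL$_f$ [7] with the conventions of [1]. A trace $h$ is a finite sequence of truth assignments, at positions $0,\dots,|h|-1$. LDL$_f$ has the syntax

$$\varphi ::= tt\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\varrho\rangle\varphi,\qquad \varrho ::= \phi\mid\varphi?\mid\varrho+\varrho\mid\varrho;\varrho\mid\varrho^*,$$

where $\phi$ is propositional. Its formulas are also evaluated at position $|h|$, where $\mathit{end}$ holds. LTL$_f$ has the operators $\bigcirc$, $\mathcal U$, $\Diamond$ and $\Box$, and translates linearly into LDL$_f$.

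We write $\mathit{last}$ for $\neg\bigcirc\mathit{true}$, $\mathit{now}(\phi)$ for $\Diamond(\mathit{last}\wedge\phi)$, and $\mathit{empty}$ for $\neg\Diamond\mathit{true}$. A *regular expression* is an expression $\varrho$ without tests.

The *size* of a formula is its number of symbols, where a repeated subformula is written once and then referred to at unit cost. The following fact is standard [7–9].

**Fact 2.1.** *Given formulas of total size $m$ over $k$ propositions, one can build in time $2^{O(m+k)}$ a finite-state machine (FSM) with $2^{O(m)}$ states that reads a trace backwards and determines which of the formulas it satisfies. Whether a given trace satisfies a given formula is decidable in polynomial time.*

The states of this FSM are truth assignments to the Fischer–Ladner closure of the formulas.

### 2.2. Factored RDPs and factored policies

A factored RDP [1] consists of propositions, actions, quadruples $(\varphi,a,P,\pi)$, and reward pairs $(\varphi,r)$. An observation is a truth assignment that also records the last action. A history is a trace of observations. Initially the history is empty and all propositions are false.

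A quadruple makes $a$ applicable at histories satisfying $\varphi$. Applying $a$ there redraws the propositions in $P$ according to $\pi$, and the others keep their values. Formulas in different quadruples for the same action must be mutually inconsistent.

After each step, the agent receives the rewards of all pairs whose formula the history satisfies. The process stops if no action is applicable. Rewards are discounted by $\gamma\in(0,1)$. A policy is *optimal* if it maximizes the expected discounted reward from the empty history.

The size of an RDP is the total size of its specification, with probabilities and rewards given as rationals in binary. Except in Section 5.2, $\gamma$ is fixed separately.

A *factored policy* gives a formula $\psi_a$ for each action $a$. At every history it reaches where some action is applicable, exactly one $\psi_a$ must hold, and $a$ must be applicable. Its size is the total size of the $\psi_a$.

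**Definition 2.2.** Let $\mathcal{TL}$ be LTL$_f$ or LDL$_f$. We denote by $S_\gamma(n)$ the least $m$ such that every $\mathcal{TL}$ RDP of size at most $n$ has an optimal factored $\mathcal{TL}$ policy of size at most $m$.

All our results hold for both logics. Lower bounds are proved for LTL$_f$ specifications and LDL$_f$ policies.

### 2.3. Star height

The *cycle rank* of a directed graph is $0$ if the graph is acyclic. If the graph is strongly connected and has an edge, it is one plus the least cycle rank obtainable by deleting a vertex. Otherwise, it is the maximum over the strongly connected components.

**Fact 2.3.**

(a) *The star height of a regular language is the least cycle rank of a nondeterministic automaton (NFA) accepting it* [10].

(b) *Suppose a trim automaton has one initial and one accepting state, and is deterministic both forwards and backwards. Then its cycle rank equals the star height of its language* [11].

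(c) *A language described by a regular expression with $m$ occurrences of letters has star height $O(\log(m+2))$* [12].

## 3. Writing optimal policies as formulas

To act optimally, the agent needs to know which specification formulas hold now, and also which would hold after each possible continuation. We show that each such question is expressed by a small formula, and that there are only exponentially many of them.

**Example 3.1.** A robot is rewarded when $\Diamond(\mathit{req}\wedge\bigcirc\mathit{now}(\mathit{dlv}))$ holds, that is, when it has just delivered after an earlier request. Before the first delivery this formula is false, whether or not a request was made. The useful question is whether it *would* hold after a delivery. The formula $\Diamond\mathit{req}$ answers this question.

The next lemma is a mirror image of formula progression [13].

**Lemma 3.2.** *For every $\mathcal{TL}$ formula $\varphi$ of size $n$ and every trace $v$, there is a $\mathcal{TL}$ formula $\varphi/v$ of size $O(n^3)$ such that, for all nonempty $h$, $h\models\varphi/v$ iff $hv\models\varphi$.*

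**Proof.** The idea is to replace every obligation that extends beyond $h$ by its truth value on $v$. If $v$ is empty, take $\varphi$ itself. Otherwise, we define $\varphi/v$ inductively, commuting with the Boolean connectives. We write $[v\models\psi]$ for the corresponding truth constant.

For LTL$_f$, let $p/v=p$ and

$$(\bigcirc\psi)/v=\bigcirc(\psi/v)\vee(\mathit{last}\wedge[v\models\psi]),$$

$$(\psi\,\mathcal U\chi)/v=\big((\psi/v)\,\mathcal U\,(\chi/v)\big)\vee\big(\Box(\psi/v)\wedge[v\models\psi\,\mathcal U\chi]\big).$$

By induction, $h,i\models\varphi/v$ iff $hv,i\models\varphi$ for all $i<|h|$. The size is linear.

For LDL$_f$, we maintain the same equivalence for all $i\le|h|$. Let $tt/v=tt$, and consider $\langle\varrho\rangle\psi$. For each occurrence $\phi_k$ of a propositional formula in $\varrho$, outside tests, define a pair of expressions $(\mathit{pre}_k,\mathit{post}_k)$.

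For $\varrho=\phi_k$, both expressions are $tt?$. If $\phi_k$ occurs in $\varrho_1$ with pair $(\alpha,\beta)$, then its pair is:

- $(\alpha,\beta)$ in $\varrho_1+\varrho_2$ and in $\varrho_2+\varrho_1$;
- $(\alpha,\ \beta;\varrho_2)$ in $\varrho_1;\varrho_2$;
- $(\varrho_2;\alpha,\ \beta)$ in $\varrho_2;\varrho_1$;
- $(\varrho_1^*;\alpha,\ \beta;\varrho_1^*)$ in $\varrho_1^*$.

By induction, $\varrho$ has a match in which $\phi_k$ consumes a designated letter iff $\mathit{pre}_k;\phi_k;\mathit{post}_k$ has a match with the same endpoints in which the displayed $\phi_k$ consumes it.

Let $\varrho^v$ be $\varrho$ with each test $\chi?$ replaced by $(\chi/v)?$. A match of $\varrho$ on $hv$ starting at $i\le|h|$ either ends by position $|h|$ or consumes the first letter of $v$. Hence we may take

$$(\langle\varrho\rangle\psi)/v=\langle\varrho^v\rangle(\psi/v)\ \vee\bigvee_{k:\ v\,\models\,\langle\phi_k;\mathit{post}_k\rangle\psi}\langle \mathit{pre}_k^{\,v}\rangle\mathit{end}.$$

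Each $\mathit{pre}_k$ has size $O(|\varrho|^2)$, counting tests as references. Summing over occurrences and subformulas gives $O(n^3)$. $\square$

**Lemma 3.3.** *Given a $\mathcal{TL}$ RDP of size $n$, one can assign to each nonempty history $h$ a signature $s(h)$ of $2^{O(n)}$ bits such that:*

(a) *each bit is defined by a $\mathcal{TL}$ formula of size $O(n^3)$;*

(b) *$s(h)$ determines the last observation and the specification formulas that $h$ satisfies;*

(c) *$s(ho)$ is computable from $s(h)$, $o$ and the RDP in time $2^{O(n)}$.*

**Proof.** Apply Fact 2.1 to the specification formulas, and let $\delta$ be the transition function of the resulting FSM. For each reachable state $z$, choose a trace $v_z$ leading to it. Since the FSM reads backwards, whether $hv$ satisfies a specification formula depends on $v$ only through the state that $v$ leads to.

Let $s(h)$ consist of the last observation and the bits

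$$s(h)[\varphi,z]=[hv_z\models\varphi],$$

for all specification formulas $\varphi$ and reachable states $z$.

The formulas $\mathit{now}(p)$ and $\varphi/v_z$ give (a). The bits for the initial state give (b). For (c), note that

$$s(ho)[\varphi,z]=s(h)[\varphi,\delta(z,o)].\qquad\square$$

**Theorem 3.4.** *For every $\gamma$, every $\mathcal{TL}$ RDP of size $n$ has an optimal factored $\mathcal{TL}$ policy of size $2^{2^{O(n)}}$. It also has an optimal policy given by regular expressions of size $2^{2^{2^{O(n)}}}$.*

**Proof.** By Lemma 3.3(b) and (c), the signatures, together with one state for the empty history, form a finite MDP equivalent to the RDP. Take an optimal stationary deterministic policy of this MDP.

For each action $a$, the condition that this policy plays $a$ is a Boolean function of $2^{O(n)}$ signature bits. Write it in disjunctive normal form and substitute the formulas of Lemma 3.3(a). Treat the empty history separately, using $\mathit{empty}$. This gives the first bound, even if subformulas are not shared.

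For the second bound, convert the FSM on signatures into regular expressions, at exponential cost. $\square$

## 4. Lower bounds

### 4.1. An exponentially long tape

Our constructions use the history as a tape. They compare an address in the past with the address at the last position, a device familiar from lower bounds for temporal logic [3,14].

A *tape machine* has finitely many control states and symbols. It runs on a circular tape of $2^n$ initially blank cells, starting at cell $0$. In each *move*, it sees its state, the scanned symbol, and whether the head is on cell $0$. These determine a set of choices available to the agent.

Each choice gives a rational distribution over the next state and the written symbol. The head then advances by one cell. Entering a state may yield a reward, and the machine halts if no choice is available. A *sweep* is a sequence of $2^n$ moves starting at cell $0$.

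**Lemma 4.1.** *For each fixed tape machine and each $n\geq1$, there is an LTL$_f$ RDP of size $O(n)$ that simulates it. A move is simulated by one step, in which the choice is made and the reward is paid, followed by $d$ forced steps. The number $d\le n$ depends only on the head position, and $d=1$ at cell $0$.*

**Proof.** We use address bits $p_1,\dots,p_n$, flags $c_1,\dots,c_{n+1}$, a proposition $\mathit{rec}$, and constantly many propositions encoding a control state and a symbol $\mathit{sym}$. An observation satisfying $\mathit{rec}$ records that $\mathit{sym}$ was written at its address. Define

$$\mathit{same}=\mathit{rec}\wedge\bigwedge_{i=1}^n\big(p_i\leftrightarrow\mathit{now}(p_i)\big),$$

$$\mathit{read}_y=\Diamond\big(\mathit{same}\wedge(\mathit{sym}=y)\wedge\neg\bigcirc\Diamond\mathit{same}\big).$$

For the blank symbol, add the disjunct $\neg\Diamond\mathit{same}$. Thus $\mathit{read}_y$ says that the current cell contains $y$. These formulas have size $O(n)$ and are mutually inconsistent.

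A start action, guarded by $\mathit{empty}$, sets $c_{n+1}$ and the initial control state.

Each choice of the machine is an action. It has one quadruple for each state $q$, symbol $y$ and outcome of the cell-$0$ test at which it is available. The guard is $\mathit{read}_y$, conjoined with the requirement that the last observation has $c_{n+1}$, state $q$, and the given test outcome. The effect draws the new state and symbol, sets $\mathit{rec}$ and $c_1$, and clears $c_{n+1}$. There are constantly many such quadruples, each of size $O(n)$.

The address is advanced by actions $\mathit{inc}_1,\dots,\mathit{inc}_n$. Action $\mathit{inc}_i$ has two quadruples of constant size:

- under $\mathit{now}(c_i\wedge p_i)$, it clears $p_i$ and sets $c_{i+1}$;
- under $\mathit{now}(c_i\wedge\neg p_i)$, it sets $p_i$ and $c_{n+1}$.

Both also clear $c_i$, $\mathit{rec}$ and the bits of $\mathit{sym}$.

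After the start action, exactly one flag holds at any time. Hence these steps are forced, and they add one to the address modulo $2^n$. The guards of each action are mutually inconsistent, and the total size is $O(n)$. $\square$

### 4.2. Almost every discount factor

We now build an RDP whose optimal policy spells out doubly exponentially many digits of $\gamma^2$. Representing signed quantities by differences of MDP values follows Balaji et al. [15]. Extracting advice from a real parameter goes back to Siegelmann and Sontag [16].

**Theorem 4.2.** *There are explicit LTL$_f$ RDPs $M_n$ of size $O(n)$, with rewards in $\{0,1\}$ and probabilities that are multiples of $1/8$, with the following property. For every $\gamma$ outside a set of Hausdorff dimension zero and all sufficiently large $n$, every optimal factored policy for $M_n$ has size at least $2^{2^n-2n}$. For these $\gamma$,*

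$$S_\gamma(n)=2^{2^{\Theta(n)}}.$$

**Proof.** Intuitively, a four-state MDP iterates the tent map, and the tape counts the iterations.

More formally, the *core* has states $\mathsf u,\mathsf v,\mathsf w,\mathsf z$ and the following transitions, with all remaining probability going to the absorbing state $\mathsf z$.

- At $\mathsf u$, the agent selects $\mathsf u$ or $\mathsf v$, and the core goes there with probability $1/2$.
- From $\mathsf v$, it goes to $\mathsf u$, $\mathsf v$ and $\mathsf w$ with probabilities $1/4$, $1/4$ and $1/8$.
- At $\mathsf w$, it stays with probability $1/8$.

Give the four states terminal values $\theta,0,1,0$, respectively, where $0<\theta<1$. The optimal undiscounted values with $j$ transitions remaining satisfy

$$u_{j+1}=\frac{\max(u_j,v_j)}2,\qquad v_{j+1}=\frac{u_j+v_j}4+\frac{w_j}8,\qquad w_{j+1}=\frac{w_j}8.$$

Hence $u_{j+1}-v_{j+1}=|u_j-v_j|/4-w_j/8$. Writing $x_j=(u_j-v_j)/w_j$, we obtain

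$$x_0=\theta,\qquad x_{j+1}=2|x_j|-1.$$

All $x_j$ lie in $[-1,1]$, and none is zero if $\theta$ is irrational. In that case, with $k+1$ transitions remaining, the unique optimal choice at $\mathsf u$ is given by the sign of $x_k$.

Let $K=2^{2^n}$. The tape machine keeps a core state, initially $\mathsf u$, in its control. In its first sweep it writes random bits, which represent a number $0\le k<K$, least significant bit first. Each later sweep begins with one core transition and decrements this number.

Once a sweep has decremented zero, the machine pays and halts instead. If the core is at $\mathsf w$, it pays $1$ in the move at cell $0$. If the core is at $\mathsf u$, it pays $1$ in the following move. Otherwise it pays nothing. Let $M_n$ be the RDP given by Lemma 4.1.

There are exactly $k+1$ core transitions, and the time of the final move at cell $0$ depends only on $k$ and $n$. The payment for $\mathsf u$ comes two steps after that for $\mathsf w$. Up to a common positive factor, the terminal values are therefore those above, with $\theta=\gamma^2$.

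The agent has no choice during the first sweep, so every policy reaches each of its $K$ outcomes with positive probability. For irrational $\theta$, an optimal policy thus determines the signs of $x_0,\dots,x_{K-1}$. If $\theta$ and $\theta'$ give the same signs, then

$$2^K|\theta-\theta'|=|x_K-x'_K|\le2.$$

So the irrational $\theta$ for which a given policy is optimal lie in an interval of length $2^{1-K}$.

A policy of size at most $K/4^n$ can be encoded with $O(2^n)$ bits per symbol. There are therefore $2^{O(K/2^n)}$ such policies. Let $E_n$ be the set of irrational $\theta$ for which one of them is optimal in $M_n$. Then $E_n$ is covered by $2^{O(K/2^n)}$ intervals of length $2^{1-K}$. For every $s>0$,

$$\sum_n 2^{O(K/2^n)}\,2^{s(1-K)}<\infty.$$

Hence the set of $\theta$ lying in infinitely many $E_n$ has Hausdorff dimension zero. Adding the rationals and taking square roots preserves this. The last claim now follows from Theorem 3.4 and the monotonicity of $S_\gamma$. $\square$

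The proof only counts descriptions. A doubly exponential lower bound therefore holds in every policy language fixed independently of $\gamma$, including circuits and programs.

**Observation 4.3.** *For RDPs and policies written in the pure-past logics of [9], the corresponding size is $2^{\Theta(n)}$ for almost every $\gamma$. The lower bound holds already for factored MDPs.*

For the upper bound, the last observation and the current truth values of the $O(n)$ closure formulas serve as a signature.

For the lower bound, keep the counter in $n$ propositions. Draw these one at a time, and decrement them by forced actions like the $\mathit{inc}_i$ above. All guards then refer to the last observation only. The same argument, with $K=2^n$ and $O(n)$ bits per symbol, gives size at least $2^n/n^2$.

### 4.3. Regular expressions

Our next bound holds for every discount factor. The hard language adapts the walk languages of Ehrenfeucht and Zeiger [17], which were also used in [12,18].

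**Theorem 4.4.** *There are LTL$_f$ RDPs of size $O(n)$ such that, for every $\gamma$, every optimal policy given by regular expressions has size $2^{2^{2^{\Omega(n)}}}$, and every optimal factored LDL$_f$ policy has size $\Omega(2^n)$.*

**Proof.** Intuitively, the reward formula checks one cell, but an optimal agent must check all of them.

The tape machine writes a uniformly random pair of bits $(x,y)$ in each cell, sweep after sweep. Whenever it is at cell $0$, with probability $1/2$ it instead writes $\#$ and stops this process. In the next move, the agent must *pass* or *challenge*. Call a cell *faulty* if some $y$ written in it differs from the $x$ written there in the preceding sweep.

Passing halts the machine with reward $0$. After a challenge, the machine writes only $\#$, and the agent may point at one cell during the next full sweep. It receives $1$ if that cell is faulty, and $-1$ if the cell is not faulty or no cell is chosen. We specify this reward using the formula

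$$\bigvee_{b\in\{0,1\}}\Diamond\Big(\mathit{same}\wedge(x=b)\wedge\bigcirc\big(\neg\mathit{same}\ \mathcal U\ (\mathit{same}\wedge(y=1-b))\big)\Big),$$

where tests on $x$ and $y$ are false of $\#$. It has size $O(n)$ and says that the current cell is faulty.

All histories at which the agent must pass or challenge are reached under every policy. Passing is uniquely optimal if no cell is faulty, and challenging is uniquely optimal otherwise.

Fix an optimal policy, and let $\eta$ be the star height of the language of $\psi_{\mathit{pass}}$. Put $K=2^{2^n}$. We claim that

$$\eta\ge K/2^{O(n)}.\tag{1}$$

Consider the decision histories whose first sweep has all $y=0$ and whose last sweep has all $x=0$, together with the one that has no sweeps. An FSM with $D=2^{O(n)}$ states accepts these histories. Take its product with an NFA of cycle rank $\eta$ for $\psi_{\mathit{pass}}$. The product has cycle rank at most $D\eta$, because deleting a state of the NFA can be imitated by deleting its $D$ copies.

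The product accepts exactly the fault-free histories of this form. All of them have the same first observation and the same last two. Strip these off, which only requires changing the initial and accepting states. The resulting language $L$ has star height at most $D\eta$.

The language $L$ is also accepted by the following automaton $B$. Its states are pairs $(t,\xi)$, where $t$ counts RDP steps within a sweep and $\xi\in\{0,1\}^{2^n}$. The only initial and accepting state is $(0,\mathbf 0)$. On a record of $(x,y)$ at cell $i$, it requires $y=\xi_i$ and replaces $\xi_i$ by $x$. At the other steps, it reads the single observation determined by $t$.

This automaton is strongly connected and deterministic in both directions. By Fact 2.3(b), its cycle rank is the star height of $L$. It remains to bound this rank from below.

After deleting some states of $B$, call a strongly connected component *heavy* if it contains more than half of the $K$ states $(0,\xi)$. For each pair $\xi,\xi'$, there is a one-sweep path from $(0,\xi)$ to $(0,\xi')$. A state with $t\ne0$ fixes a prefix of $\xi'$ and the complementary suffix of $\xi$, so it lies on $K$ of these $K^2$ paths. A state with $t=0$ lies on at most $2K$.

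Deleting fewer than $K/8$ states therefore destroys fewer than $K^2/4$ of the paths. More than $K^2/2$ ordered pairs then remain connected in both directions, so a heavy component remains.

On the other hand, we can repeatedly delete from the heavy component a state that lowers its cycle rank. No heavy component remains after at most as many deletions as the cycle rank of $B$. Hence this rank is at least $K/8$, which proves (1).

A propositional formula in a regular expression stands for at most $2^{O(n)}$ letters. Fact 2.3(c) and (1) thus give the first bound. If $\psi_{\mathit{pass}}$ is a formula of size $m$, reversing the FSM of Fact 2.1 gives an NFA with $2^{O(m)}$ states. Then $\eta\le2^{O(m)}$, and so $m=\Omega(2^n)$. $\square$

## 5. Relations to circuit complexity

### 5.1. Rational discount factors

For rational $\gamma$, the results above place $S_\gamma(n)$ between one and two exponentials. Deciding where it lies is equivalent to open problems about circuits.

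**Theorem 5.1.** *Let $\gamma\in(0,1)$ be rational.*

(a) *$S_\gamma(n)=2^{O(n)}$ iff $\mathrm{EXP}\subseteq\mathrm{P/poly}$.*

(b) *$S_\gamma(n)=2^{2^{o(n)}}$ iff every language in EXP has circuits of size $2^{N^{o(1)}}$ on inputs of length $N$.*

**Proof.** First, we turn circuits into policies. Consider the following problem. The input is an RDP of size $n$, a signature $s$ and an action $a$, padded to length $N=2^{cn}$ for a sufficiently large constant $c$. The question is whether $a$ is the first optimal action at $s$.

By Lemma 3.3, we can build the MDP on reachable signatures and solve it by linear programming in time $2^{\mathrm{poly}(N)}$. So the problem is in EXP. Take a circuit for it, fix the RDP and $a$, and substitute the defining formulas for the signature bits. A circuit is a formula with shared subformulas, so this gives $\psi_a$, with the empty history treated as before. Circuits of size $f(N)$ thus yield policies of size $O(n f(2^{cn}))+2^{O(n)}$. This proves both "if" directions.

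Next, we turn policies into circuits. By padding, it suffices to consider a language $L$ decidable in time $2^{O(N)}$. Both $L$ and its complement are accepted by alternating Turing machines that use linear space and halt on every branch [8]. A tape machine can simulate these by marking the head position and spending a constant number of sweeps per step.

In its first sweep, our tape machine fills the tape with random symbols from $\{0,1,\text{blank}\}$. The agent then chooses *yes* or *no*, which starts the machine for $L$ or for its complement, respectively. The agent resolves existential choices, and fair coins resolve universal ones. Rejection yields reward $-1$.

Given $N$, take $n=\log_2N+O(1)$ large enough for the simulation. For $x\in\{0,1\}^N$, let $h_x$ be the history in which the first sweep writes $x$ followed by blanks. Every policy reaches $h_x$.

The correct answer at $h_x$ has value $0$, since the agent can force acceptance. The wrong answer has negative value, since the game is finite and every strategy is rejected with positive probability. For every optimal policy, therefore,

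$$h_x\models\psi_{\mathit{yes}}\iff x\in L.$$

The history $h_x$ is computable from $x$ in polynomial time, and checking a formula on a trace takes polynomial time. Hence $L$ has circuits of size polynomial in $N+S_\gamma(O(\log N))$. This proves both "only if" directions. $\square$

The lower bounds of Theorems 4.2 and 5.1 also hold with Markovian dynamics and LTL$_f$ rewards. Insert before each move a step in which the agent announces the scanned symbol. Let the guards consult the announcement, and charge $3$ for announcing $y$ when $\mathit{read}_y$ fails. Both machines pay at most one reward, of absolute value $1$, so an optimal policy never lies. The proofs then apply as before, with $\theta=\gamma^3$ in Theorem 4.2.

### 5.2. Approximately optimal policies

The preceding constructions involve very small differences in value. With a long horizon, a similar equivalence holds for constant error.

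Let $\gamma$ now be a rational number that is part of the RDP and counted in its size. Define $S^{\approx}(n)$ as in Definition 2.2, but for policies whose value is within $1$ of the optimum. The use of interactive proofs below follows [4].

**Theorem 5.2.** *Both equivalences of Theorem 5.1 hold with $S^{\approx}$ in place of $S_\gamma$ and PSPACE in place of EXP.*

**Proof.** The absolute rewards and $1/(1-\gamma)$ are at most $2^{O(n)}$. Hence, for some $H=2^{O(n)}$, acting greedily with respect to the $H$-step values loses at most $1$. Given a signature, these values can be computed by depth-first search in space $2^{O(n)}$. The "if" directions follow as in Theorem 5.1.

For the converse, let $L\in\mathrm{PSPACE}$, with inputs padded so that their length $N$ is a power of two. Let $\ell$ be the least power of two with $2^\ell>N+1$. Let $g:\mathbb F^N\to\mathbb F$ be the multilinear extension of the characteristic function of $L$, where $|\mathbb F|=2^\ell$.

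The bits of $g$ are computable in polynomial space. A claim about any one of them therefore has a polynomial-time public-coin interactive proof, in which a true claim can be made to succeed with certainty and a false one with probability at most $1/4$ [19].

Let $n$ be a sufficiently large constant multiple of $\log_2N$. A tape machine computes $N$ from its tape length, and draws a uniform point of $\mathbb F^N$ and a uniform bit position. The agent claims a value for that bit of $g$ and then acts as the prover. Acceptance pays $R=12(N+1)\ell$.

The RDP halts within some $T=2^{O(n)}$ steps. Set $\gamma=1-1/(2T)$, so that $\gamma^T\ge1/2$. Since $R$ and $\gamma$ have $O(n)$ bits, the RDP has size $O(n)$.

A true claim is worth at least $R/2$, and a false one at most $R/4$. A policy that loses at most $1$ therefore makes a false claim with probability at most $4/R$. Evaluating its formulas for all $\ell$ bit positions gives a circuit that computes $g$ on all but a fraction $1/(3(N+1))$ of the points.

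Now apply the usual self-correction [20]. To compute $g(x)$, choose a random direction $r$, evaluate the circuit at $x+tr$ for $N+1$ distinct nonzero $t$, and interpolate. This succeeds with probability at least $2/3$. Taking majorities and fixing the random bits gives circuits for $L$ of size polynomial in $N+S^{\approx}(O(\log N))$. $\square$

## 6. Conclusion

The logic used to specify an RDP can always express an optimal policy for it, at doubly exponential cost. This cost is necessary for almost every discount factor, and regular expressions need exactly one more exponential in the worst case.

For rational discount factors, we have not determined the cost unconditionally. It is at least exponential, and Theorem 5.1 shows that any super-exponential lower bound would imply $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$. A natural next step is to identify fragments of LTL$_f$ whose optimal policies depend on only a few signature bits.
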